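# Exact Recovery of Many Communities Below the Kesten–Stigum Threshold Using Node2vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known blockmodel guarantees for DeepWalk and node2vec apply where ordinary spectral embedding also finds the communities. We show that the matrix factorization form of node2vec can do strictly more. Consider a stochastic blockmodel with communities of size $n^{\beta}$, average degree $d=n^{o(1)}$ and within-community degree $a=d^{\alpha}$, where $\beta<\alpha<1/2$. This model lies below the Kesten–Stigum threshold, and its adjacency and Laplacian embeddings are asymptotically orthogonal to the communities. We prove that node2vec with suitable hyperparameters, followed by $K$-means, nevertheless recovers the membership of every vertex if $\alpha>1/3$ and $a\ge(1+\varepsilon)\log n$. The restriction $\alpha>1/3$ disappears when pairs that co-occur at short lags are discarded. The two remaining conditions are the information-theoretic threshold $a>\log n$ and the conjectured computational threshold $\alpha>\beta$. We also show that the communities produce no spectral separation if the walk is that of DeepWalk, or if the window starts at lag one. The proofs rest on uniform estimates, accurate up to constant factors, for the entries of the co-occurrence matrix.

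## 1 Introduction

A network embedding assigns a Euclidean vector to each vertex, so that community detection can be handed to a routine such as $K$-means. The classical embeddings use leading eigenvectors of the normalized Laplacian or the adjacency matrix [1], [2]. DeepWalk [3] and node2vec [4] instead use the frequencies with which vertices occur together in random walks. Their popularity raises a basic question: can they find communities that the classical embeddings cannot?

Work in computer science has identified the matrix behind these algorithms. Levy and Goldberg [5] related the skip-gram model to a shifted matrix of pointwise mutual information (PMI), and proposed factorizing its positive part. Qiu et al. [6] carried this over to networks. Chanpuriya and Musco [7] gave empirical evidence that the entry-wise nonlinearity matters.

Statistical guarantees followed. Zhang and Tang [8] proved exact recovery for the DeepWalk factorization, with a fixed number of communities and polynomially growing degrees. To do so they let the window start at a lag $t_L>1$. Barot, Bhamidi and Dhara [9] obtained almost exact recovery in sparser graphs from nearly non-backtracking walks. Davison, Morgan and Ward [10] treated minimizers of the skip-gram loss, and Harker and Bhaskara [11] treated gradient descent. None of these results goes beyond the reach of spectral clustering. Indeed, Kojaku et al. [12] argue that node2vec has the same detectability limit as the normalized Laplacian.

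That limit is the Kesten–Stigum (KS) threshold. For a fixed number $K$ of communities it is conjectured to bind all efficient algorithms [13]. Chin, Mossel, Sohn and Wein [14] gave low-degree evidence for this up to $K\ll\sqrt n$. They also discovered that for $K\gg\sqrt n$ and constant degree, counts of non-backtracking walks give partial recovery below the KS threshold, and they proposed a new threshold. Carpentier, Giraud and Verzelen [15], [16] proved a matching low-degree lower bound, up to logarithmic factors. They attained the new threshold for polynomially growing degrees by counting specially designed motifs.

### 1.1 Contributions of the current paper

We show that node2vec crosses the KS threshold. In the notation of the abstract, the KS threshold is $\alpha=1/2$ and the threshold of [14] is $\alpha=\beta$. Suppose that $\beta<\alpha<1/2$ and $a\ge(1+\varepsilon)\log n$.

1. Node2vec achieves exact recovery if $\alpha>1/3$. It thus goes below the KS threshold for every $\beta<1/2$. For $\beta\ge1/3$, that is, for up to $n^{2/3}$ communities, it reaches the threshold of [14].
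2. If pairs that co-occur at short lags are discarded, it reaches that threshold for every $\beta$.
3. The adjacency and Laplacian embeddings fail in every dimension $o(n)$.
4. Both the second-order walk and the delayed window of [8] are needed to separate the communities from the rest of the spectrum.

To our knowledge, these are the first results that separate node2vec from spectral embedding at the level of a blockmodel recovery threshold. They also appear to give the first polynomial-time exact recovery below the KS threshold for degrees $n^{o(1)}$, and they do so with the optimal constant in $a>\log n$. As in [8], [9], we study the matrix factorization form of the algorithm, in the limit of many sampled walks.

The idea that pairwise walk counts can beat the KS threshold belongs to [14], [15]. Thresholded matrix powers were used in [17] to make spectral methods robust above that threshold. The difficulty here is that one clipping level must serve all rows at once. A vertex adjacent to a foreign community receives about a fraction $1/a$ of that community's signal, and $a$ may be barely $\log n$. We therefore cannot lose even one logarithmic factor. Moreover, a non-backtracking walk can turn around on a short cycle, and below the KS threshold such walks can outnumber the informative ones. We show that this affects only pairs that are close in the graph.

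Section 2 describes the algorithm and the model. Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendices.

### 1.2 Notation

The graph $\mathcal G$ has adjacency matrix $\mathbf A$, degrees $d_i$, degree matrix $\mathbf D$ and total degree $|\mathbf A|$. We put $\pi_i=d_i/|\mathbf A|$ and write $\mathrm{dist}$ for graph distance. The norms $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2\to\infty}$ are the spectral norm, the Frobenius norm, the largest absolute row sum and the largest Euclidean row norm. The $k$th singular value is $\sigma_k$, and $\circ$ is the entry-wise product.

Positive constants $c,C$ may change from line to line. We write $x\ll y$ for $x/y\to0$, and $x\wedge y$ for the minimum. An event holds *with high probability* (whp) if its probability tends to one.

## 2 Summary of node2vec and SBM

### 2.1 Node2vec with negative sampling

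We keep the in-out parameter at its default $q=1$ and allow any return parameter $p\in[1,\infty]$. The walk $(X_t)$ starts from a uniformly chosen directed edge. At each later step it gives weight $1/p$ to the vertex it has just left and weight $1$ to every other neighbor. The case $p=1$ is DeepWalk. A walk $\gamma=(x_0,\dots,x_t)$ in $\mathcal G$ has probability

$$
\frac{p^{-\mathrm{ret}(\gamma)}}{|\mathbf A|}\prod_{k=1}^{t-1}\frac1{d_{x_k}-1+1/p},\qquad \mathrm{ret}(\gamma)=|\{k:x_{k+1}=x_{k-1}\}|. \tag{2.1}
$$

The induced chain on directed edges is doubly stochastic. Hence the walk is stationary and each $X_t$ has law $\pi$.

The algorithm samples walks of length $L>t_U$ and counts the pairs of vertices that occur at a lag $t\in[t_L,t_U]$. It then fits a skip-gram model with $\kappa$ negative samples for each observed pair.

### 2.2 Stochastic blockmodel

There are $K$ communities of size $s=n/K$, with labels $\tau(i)$ and membership matrix $\mathbf Z\in\{0,1\}^{n\times K}$. Put $\mathbf U=\mathbf Z/\sqrt s$. Edges are independent, with probability $a/s$ within a community and $b/n$ between communities. Let

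$$
d=a+b,\qquad \lambda=a/d .
$$

The expected degree is $d(1+O(1/s))$.

**Assumption 1.** For constants $0<\beta<\alpha<1/2$,

$$
s=n^{\beta+o(1)},\qquad d=n^{o(1)},\qquad a=d^{\alpha+o(1)},\qquad \liminf\frac a{\log n}>1 .
$$

The KS signal-to-noise ratio $d\lambda^2=a^2/d$ then tends to zero. We consider lags up to $T=\lfloor C_0\log n/\log d\rfloor$, where $C_0\ge2$ is an arbitrary constant.

### 2.3 Node2vec and matrix factorization

Let $w_t$ be proportional to $L-t$ on $[t_L,t_U]$, with sum one. Define the symmetric matrices

$$
R^{(t)}_{ij}=\frac{\mathbb P(X_0=i,X_t=j\mid\mathcal G)}{\pi_i\pi_j},\qquad \mathbf R=\sum_{t=t_L}^{t_U}w_t\mathbf R^{(t)} .
$$

As the number of walks grows, the shifted PMI of a pair converges to $\log(R_{ij}/\kappa)$ [8], [9]. Following [5], [6], we take its positive part,

$$
M_{ij}=\max\{0,\ \log(R_{ij}/\kappa)\}.
$$

The *node2vec embedding* $\hat{\mathcal F}\in\mathbb R^{n\times K}$ consists of the $K$ leading left singular vectors of $\mathbf M$.

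We also use one variant. Let $\mathbf M^{[r]}$ be obtained from $\mathbf M$ by setting to zero the entries with $\mathrm{dist}(i,j)\le r$. These are the pairs that co-occur at some lag at most $r$. The *masked embedding* consists of the $K$ leading left singular vectors of $\mathbf M^{[r]}$.

Both matrices can be computed in time $n^{2+o(1)}$, by propagating the walk over directed edges from each starting vertex.

## 3 Theoretical analysis

### 3.1 Entry-wise bounds for $\mathbf R^{(t)}$ and $\mathbf M$

Our main technical result controls the co-occurrences of all pairs that are not too close.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon>0$. There are constants $c,C,r_0$ such that whp the following bounds hold uniformly in $p\in[1,\infty]$, $1\le t\le T$, $r$, $i$ and $j$.*

*(i) If $r\ge r_0$ is an integer with $a^r\le s$, and $\mathrm{dist}(i,j)>r$, then*

$$
R^{(t)}_{ij}\le 1+o(1)+CK\lambda^t\Big(\mathbb 1\{\tau(i)=\tau(j)\}+\frac1a\Big)+n^{1+o(1)}\Big(d^{-t}+\frac{d^{-(t+r)/2}}{p\wedge s}\Big). \tag{3.1}
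$$

*(ii) If $s^{1+\varepsilon}\le a^t\le s^{2-\varepsilon}$, and $i\ne j$ lie in the same community, then $R^{(t)}_{ij}\ge cK\lambda^t$.*

The last term of (3.1) accounts for walks that turn around, either by a return step or along a cycle. When the remainder terms are negligible, there is a gap between the levels $K\lambda^t/a$ and $K\lambda^t$. We place $\kappa$ in this gap.

**Assumption 2.** We have $p\ge s$, $t_U\le T$, and $d^{t_L}=n^{\theta+o(1)}$ for a constant $\theta$ with $\beta<\alpha\theta<2\beta$. With $\xi=w_{t_L}K\lambda^{t_L}$,

$$
\kappa\ge2\qquad\text{and}\qquad \xi/a\ll\kappa\ll\xi .
$$

Put $h=\log(\xi/\kappa)$, so that $h\to\infty$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Define $\tilde{\mathbf M}$ in either of the following ways.*

1. ***(Node2vec)*** *$\tilde{\mathbf M}=\mathbf M$, provided that $(1-2\alpha)\theta<\beta$.*
2. ***(Masked node2vec)*** *$\tilde{\mathbf M}=\mathbf M^{[r]}$, where $d^r=n^{\rho+o(1)}$ and $(1-2\alpha)\theta<\rho<\beta/\alpha$.*

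*Then whp*

$$
\|\tilde{\mathbf M}-h\mathbf Z\mathbf Z^\top\|_\infty\le Cs,\qquad \|\tilde{\mathbf M}-h\mathbf Z\mathbf Z^\top\|_{2\to\infty}\le C\sqrt s .
$$

### 3.2 Subspace perturbations and exact recovery

**Theorem 3.** *In either case of Theorem 2, let $\hat{\mathcal F}$ contain the $K$ leading left singular vectors of $\tilde{\mathbf M}$. Whp there is an orthogonal matrix $\mathbf O$ such that*

$$
\|\hat{\mathcal F}\mathbf O-\mathbf U\|_{2\to\infty}\le\frac{C}{h\sqrt s}.
$$

*On this event the planted partition is the unique minimizer of the $K$-means objective for the rows of $\hat{\mathcal F}$. Farthest-point seeding followed by one assignment step finds it.*

Solving the conditions on the hyperparameters gives our main conclusion.

**Corollary 1.** *Let Assumption 1 hold, and let $p\ge s$.*

1. *If $\alpha>1/3$, there are a window and a value of $\kappa$ for which node2vec followed by $K$-means recovers every membership whp. If $\beta\ge1/3$, one can take $\kappa\le d$.*
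2. *For all $\alpha$ and $\beta$ allowed by Assumption 1, there are a window and values of $\kappa$ and $r$ for which masked node2vec does the same.*

For example, part 1 applies with $K=n^{2/3}$, $a=1.01\log n$ and $d=(\log n)^{2.9}$. In that model the KS ratio is of order $(\log n)^{-0.9}$.

**Remark 1.** The condition on $a/\log n$ is sharp, by a standard argument. Suppose that $\limsup a/\log n<1$ and that the balanced partition is uniformly random. A second moment calculation shows that a diverging number of communities contain a vertex with no neighbor in its own community. Exchanging the labels of two such vertices does not decrease the likelihood. Hence every estimator achieves exact recovery with probability $o(1)$.

**Remark 2.** With $\chi=1-\beta$, the condition $\alpha>\beta$ says that $d\lambda^{1/\chi}\ge d^{c}$ for some $c>0$. This is the threshold proposed in [14], at the level of exponents. For independent uniform labels, [15] shows that low-degree polynomials fail below it, up to factors polylogarithmic in $n$. That result supports the optimality of the exponent when $\log d\gg\log\log n$.

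### 3.3 Comparison with spectral embedding and DeepWalk

The failure of linear spectral methods below the KS threshold is expected. We prove it in our setting, so that the comparison concerns the same graphs.

**Theorem 4.** *Let Assumption 1 hold and let $k=o(n)$. Let $\hat{\mathbf U}\in\mathbb R^{n\times k}$ contain orthonormal eigenvectors for the $k$ eigenvalues of largest magnitude of $\mathbf A$, or of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Then $\|\mathbf U^\top\hat{\mathbf U}\|_{\mathrm F}^2/K\to0$ in probability.*

For $k=K$, this ratio is the share of the embedding's sum of squares that the community means explain. By Theorem 3, the same ratio tends to one for node2vec.

The next result shows that clipping alone is not enough.

**Theorem 5.** *Let Assumption 1 hold and fix $\varepsilon>0$. There is $c>0$ such that whp the following holds for all $\kappa\ge2$ and all windows with $t_U\le T$. If $p=1$ or $t_L=1$, then either $\mathbf M$ has at most $n^{1+\varepsilon}$ nonzero entries, or*

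$$
\sigma_{2K}(\mathbf M)\ge n^{c}\,\|\mathbf M\circ\mathbf Z\mathbf Z^\top\| .
$$

For $\varepsilon<\beta$, the first alternative means that almost all of the $ns$ within-community entries have been clipped to zero. In the second alternative, erasing every within-community entry changes each of the leading $2K$ singular values only by a factor $1+O(n^{-c})$. In Theorem 2, by contrast, those entries create $K$ singular values that dominate all others.

## 4 Discussion

We have shown that node2vec can recover communities that spectral embedding misses. Three of its ingredients work together. The delayed window removes short paths, the return parameter stops the walk from recreating them, and the shift by $\log\kappa$ followed by clipping removes the remaining background. The results are asymptotic, and the hyperparameters they require differ from the usual defaults.

Several questions remain open.

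1. We do not know the best exponent for unmasked node2vec when $\beta<1/3$. Heuristically, walks that turn on cycles leave about $s^{1/\alpha-2}$ spurious entries in each row. Their number is below $s$ when $\alpha>1/3$, which is what our proof uses. Its square root is below $s$ when $\alpha>1/4$. This suggests a threshold of $\max\{\beta,1/4\}$ if a somewhat larger embedding dimension is allowed.
2. Theorem 5 excludes spectral separation for DeepWalk. It does not show that every clustering of the DeepWalk embedding fails.
3. Unequal community sizes would call for several clipping levels. It would be useful to choose these adaptively, and to allow degree corrections and $q\ne1$.
4. We do not know whether stochastic gradient descent on the skip-gram loss can cross the KS threshold.

## Appendix A: Proofs of the entry-wise bounds

Throughout, $n$ is large. Assumption 1 gives

$$
d\ge(\log n)^{2+c},\qquad \log n\le a\le\sqrt d,\qquad s^2\le n,\qquad b/n\le a/s .
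$$

It also gives $C^T=n^{o(1)}$ for every constant $C$.

The edge probabilities satisfy $P_{uv}\le\bar P_{uv}:=b/n+(a/s)\mathbb 1\{\tau(u)=\tau(v)\}$. The matrix $\bar{\mathbf P}$ has row sums $d$, and for $\ell\ge1$

$$
(\bar{\mathbf P}^\ell)_{uv}=\frac{d^\ell-a^\ell}n+\frac{a^\ell}s\,\mathbb 1\{\tau(u)=\tau(v)\}. \tag{A.1}
$$

### A.1 Typical properties of the graph

An edge is *inner* if its ends lie in the same community, and *outer* otherwise. A walk is *non-backtracking* (NB) if $\mathrm{ret}(\gamma)=0$. The *cycle rank* of a connected multigraph is its number of edges minus its number of vertices plus one. Put $\omega=\log\log n$ and $\ell_0=\lfloor\log s/(4\log d)\rfloor$. Then $\ell_0\to\infty$ and $T=O(\ell_0)$.

Fix an integer $\ell_1$. A *link* between $i$ and $j$ is a pair of NB walks of length at most $\ell_1$, one from $i$ and one from $j$, with two properties. Each walk has length zero or finishes with an outer edge, and the two walks end in the same community.

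**Lemma A1.** *Whp the following hold. Only the constant in (G3) depends on $\ell_1$.*

- *(G1) All degrees are $(1+o(1))d$, and every vertex has between $ca$ and $Ca$ inner neighbors. Every connected set $S$ with $|S|\le T+1$ satisfies $\sum_{v\in S}|d_v-d|\le d/\omega$.*
- *(G2) Every ball of radius $\ell_0$ induces a graph of cycle rank at most $C$.*
- *(G3) Any two vertices at distance greater than $2\ell_1$ have at most $C$ links.*
- *(G4) If $a^\ell\le s$, each vertex has at most $(Ca)^\ell$ members of its own community within distance $\ell$.*

*Proof.* **(G1).** The first two claims follow from Chernoff bounds. For the lower bound on inner degrees, a $\mathrm{Bin}(s-1,a/s)$ variable is below $ca$ with probability at most $\exp\{-(1-c\log(e/c)-o(1))a\}$. This is $o(1/n)$ for small $c$, because $\liminf a/\log n>1$.

For the last claim, fix a tree with vertex set $S$ and signs $\epsilon_v$, and condition on the tree being present. Then $\sum_{v\in S}\epsilon_v(d_v-d)$ has mean $O(T)$. Its random part is a sum of independent terms bounded by $2$, with total variance $O(Td)$. By Bernstein's inequality it exceeds $d/\omega$ with probability at most $\exp\{-cd/(\omega^2T)\}$. This is smaller than every power of $1/n$. The expected number of signed subtrees with $k\le T+1$ vertices is at most $n(8d)^k=n^{O(1)}$, so a union bound applies.

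**(G2).** By (G1), each ball has at most $2(2d)^{\ell_0}=s^{1/4+o(1)}$ vertices. Condition on a breadth-first search tree of at most this size. The unexamined pairs in the ball are edges independently, each with probability at most $a/s$. At least $x$ of them are edges with probability at most $s^{-x/3}$. Take $x=\lceil7/\beta\rceil$ and sum over the centers.

We record a consequence. In any graph satisfying (G2),

$$
\text{at most } C^{\ell}\text{ NB walks of length }\ell\le\ell_0\text{ join two given vertices.} \tag{A.2}
$$

Indeed, fix a spanning tree of the ball around the first vertex. An NB walk with given ends is determined by the ordered list of oriented non-tree edges that it uses.

**(G3).** Fix $i,j$ and start from the graph $S$ with vertices $i,j$ and no edges. While some link has an end vertex outside $S$, add that link to $S$. Suppose this stops within $k_0=\lceil4/\beta\rceil$ stages. Then all links end in a set of bounded size, and (A.2) bounds their number.

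If $\mathrm{dist}(i,j)>2\ell_1$, the two walks of each link are vertex-disjoint. Give a possible link the weight $\prod P_e$, taken over its edges outside $S$. We claim that for any fixed $S$ of bounded size, the links with disjoint walks and an end outside $S$ have total weight at most $n^{o(1)}/s$. The expected number of sequences of $k_0$ additions is then at most $(n^{o(1)}/s)^{k_0}\le n^{-3}$, which proves (G3).

To prove the claim, let $\gamma$ be a walk of the link that ends outside $S$, and let $\gamma'$ be the other walk. We sum over the steps of $\gamma'$ and then over those of $\gamma$. Call a vertex or edge *known* if it lies in $S$ or has already been used. There are three kinds of step:

- along a known edge, with total weight at most $C$;
- to an unknown vertex, with total weight at most $d$;
- along an unknown edge to a known vertex, with total weight at most $Ca/s$.

Links with a step of the third kind thus have total weight at most $n^{o(1)}/s$. Suppose there is no such step. The end of $\gamma$ lies outside $S\cup\gamma'$, so $\gamma$ reaches an unknown vertex at some time. Being NB, it then visits only unknown vertices. Its last step therefore uses an unknown outer edge into a prescribed community. That step has total weight at most $sb/n\le d/s$, and the claim follows.

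**(G4).** Let $Y_\ell$ count the members of the community of $i$ at distance exactly $\ell$ from $i$. Each of them is an inner neighbor of a vertex counted by $Y_{\ell-1}$, or is joined by an outer edge to the sphere of radius $\ell-1$.

Condition on the first $\ell-1$ spheres, the last of which has size at most $(2d)^{\ell-1}$. The number of these outer edges is binomial with mean at most $(2d)^\ell/K$. Since $\alpha>\beta$ and $a^\ell\le s$, we have $(d/a)^\ell\le s^{(1-\alpha)/\alpha+o(1)}\le K$. The mean is therefore at most $(2a)^\ell$. As $a\ge\log n$, the count is at most $C(2a)^\ell$ with probability at least $1-n^{-3}$. Thus whp $Y_\ell\le CaY_{\ell-1}+C(2a)^\ell$ for all $i$ and $\ell$, and (G4) follows by induction. ∎

### A.2 Counting non-backtracking walks

For a walk $\gamma$ of length $m$, let $\nu(\gamma)$ be $m+1$ minus its number of distinct vertices. Define $N_m(i,j)=\sum_\gamma2^{\nu(\gamma)}$, where the sum is over NB walks of length $m$ from $i$ to $j$ in $\mathcal G$.

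**Lemma A2.** *There is a constant $r_0$ such that whp, for all $m\le T$, all $r\ge r_0$ with $a^r\le s$, and all $i,j$ with $\mathrm{dist}(i,j)>r$,*

$$
N_m(i,j)\le(1+o(1))\frac{d^m}n+C\frac{a^m}s\Big(\mathbb 1\{\tau(i)=\tau(j)\}+\frac1a\Big)+n^{o(1)}\Big(1+\frac{d^{(m-r)/2}}s\Big). \tag{A.3}
$$

The proof bounds a high moment by adding one walk at a time, in the manner of [18]. The division of a walk into new and known stretches follows [19], [20].

*Proof.* We take $r_0=2\ell_1$, with $\ell_1$ chosen in Step 2. Fix $i,j,m,r$. We may assume $m>r$, since otherwise $N_m(i,j)=0$.

**Step 1 (Reduction to one walk).** Call a graph containing $i$ and $j$ *admissible* if it has the following properties, with the constants of Lemma A1:

- the distance between $i$ and $j$ exceeds $r$;
- all inner degrees are at most $Ca$;
- it satisfies (G2);
- $i$ and $j$ have at most $C$ links.

Admissibility passes to subgraphs containing $i$ and $j$. For an admissible graph $F$, put

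$$
\mu(F)=\sum_{\gamma}2^{\nu(\gamma)}\prod_{e\in E(\gamma)\setminus E(F)}P_e .
$$

Here $\gamma$ ranges over the NB walks of length $m$ from $i$ to $j$ in the complete graph for which $F\cup\gamma$ is admissible.

Let $N=\lceil\omega\log n\rceil$. Let $\mu$ be the maximum of $\mu(F)$ over admissible $F$ that are unions of $\{i,j\}$ and fewer than $N$ such walks. Expand the $N$th power and sum over the last walk first. This gives

$$
\mathbb E\big[N_m(i,j)^N\,\mathbb 1\{\mathcal G\text{ is admissible}\}\big]\le\mu^N .
$$

By Markov's inequality, the probability that $\mathcal G$ is admissible and $N_m(i,j)>e^{4/\omega}\mu$ is at most $n^{-4}$. In view of Lemma A1 and a union bound, it suffices to bound $\mu(F)$ by the right side of (A.3). Note that $F\cup\gamma$ has $O(NT)=O(\log^2n)=o(d)$ vertices and edges.

**Step 2 (Counting shapes).** Follow $\gamma$ from its start. Call a vertex or edge *known* if it lies in $F$ or has already been used. A *segment* begins when $\gamma$ takes an unknown edge, and ends when $\gamma$ next arrives at a known vertex. Every segment ends, because $j\in F$. Let $z$ be the number of segments and $k$ the number of steps outside segments. Then $\nu(\gamma)\le k+z$.

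Two walks have the same *shape* if they differ by a relabeling of the vertices outside $F$. A shape is determined by the lengths and end vertices of its segments, and by $z+1$ NB walks along known edges. Cut each of these walks into $O(1)$ pieces of length at most $\ell_0$. Choose the ends of the pieces among the $O(\log^2n)$ known vertices, and apply (A.2). It follows that the number of shapes with given $z$ and $k$, counted with multiplicity $2^\nu$, is at most

$$
(\log n)^{C_1(z+1)}C_1^{k}. \tag{A.4}
$$

The constant $C_1$ does not depend on $\ell_1$. We now fix $\ell_1\ge2C_1+2$.

The *weight* of a shape is the sum of $\prod_{e\in E(\gamma)\setminus E(F)}P_e$ over the walks of that shape. Shapes with $z=0$ have weight one, so they contribute at most $n^{o(1)}$ to $\mu(F)$.

**Step 3 (At least two segments).** Take the edges of $\gamma$ outside $F$, and identify all vertices of $F$ to a single root. This gives a connected multigraph $H$ of cycle rank $z$. Let $v$ be its number of non-root vertices.

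Expand $\prod\bar P_e$ by coloring each edge of $H$. A blue edge has factor $a/s$ and forces its two ends into the same community. A red edge has factor $b/n$. There are at most $2^T=n^{o(1)}$ colorings.

Fix a coloring with $e_1$ blue and $e_2$ red edges. Contract the blue edges to obtain a multigraph $H'$ with $f$ non-root vertices. Its cycle rank is $y=e_2-f\ge0$. At most $K^fs^v$ labelings respect the blue constraints. Since $z=e_1+e_2-v$, the coloring contributes at most

$$
K^fs^v(a/s)^{e_1}(b/n)^{e_2}=a^{e_1}b^{e_2}\,n^{-y}s^{-(z-y)} .
$$

If $y\ge1$, this is at most $s^{1-z}d^m/n$.

If $y=0$, then $H'$ is a tree, and $\gamma$ projects to a closed walk from its root. Every red edge is therefore crossed at least twice, so $e_1\le m-2e_2$. Each excursion from the root of $H'$ leaves and returns by the same red edge. Deleting these excursions from $\gamma$ leaves a walk from $i$ to $j$ in $F\cup\gamma$, of length at most $m-2e_2$. Admissibility now gives $m-2e_2>r$. Using $a\le\sqrt d$ and $a^r\le s$, we bound the contribution by

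$$
a^{r}\,a^{m-r-2e_2}d^{e_2}s^{-z}\le s^{1-z}d^{(m-r)/2}.
$$

By (A.4), all shapes with $z\ge2$ together contribute at most

$$
\frac{n^{o(1)}}s\Big(\frac{d^m}n+d^{(m-r)/2}\Big)=o\Big(\frac{d^m}n\Big)+n^{o(1)}\frac{d^{(m-r)/2}}s .
$$

**Step 4 (One segment and $k\ge\ell_1$).** The segment has length $m-k$ and starts at a vertex $u\in F$. If it ends at a vertex $u'\in F$, then (A.1) bounds the weight by

$$
\frac{d^{m-k}}n+\frac{a^{m-k}}s\,\mathbb 1\{\tau(u)=\tau(u')\}. \tag{A.5}
$$

Otherwise the segment consists of a path of length $g\ge1$ followed by a cycle of length $m-k-g$. By (A.1) the weight is then at most

$$
\frac{d^{m-k}}n+\frac{d^ga^{m-k-g}}s .
$$

In this case the walk must retrace the path, and its steps in $F$ form a walk from $i$ to $j$. Hence $k>g+r$. It follows that $d^ga^{m-k-g}\le d^{(m-k+g)/2}\le d^{(m-r)/2}$. In particular, this case occurs only when $k\ge\ell_1$.

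Since $a\ge\log n$, the choice of $\ell_1$ gives $\sum_{k\ge\ell_1}(\log n)^{2C_1}(C_1/a)^k=o(1/a)$. The same holds with $d^{-k}$ in place of $a^{-k}$. The shapes in this step therefore contribute at most

$$
o(d^m/n)+a^{m-1}/s+n^{o(1)}d^{(m-r)/2}/s .
$$

**Step 5 (One segment and $k<\ell_1$).** Now the segment joins two vertices $u,u'\in F$. Its length exceeds $k$, because $m>2\ell_1$. An NB walk that re-entered it would have to traverse all of it before reaching $j$. Hence all $k$ remaining steps lie in $F$. The shape is thus determined by two NB walks in $F$, from $i$ to $u$ and from $j$ to $u'$, of total length $k$. Its weight is bounded by (A.5), and $2^\nu\le C$.

Consider the first term of (A.5). For $k=0$ there is one shape, and it has $\nu=0$. For $1\le k<\ell_1$ there are $o(d^k)$ shapes, because $F$ has $o(d)$ edges. The total is at most $(1+o(1))d^m/n$.

For the second term we may assume $\tau(u)=\tau(u')$. Cut each of the two walks just after its last outer edge, or at its start if it has none. The two initial parts form a link, of total length $k'$ say. The remaining steps are inner, so they can be chosen in at most $Ca^{k-k'}$ ways. Each link therefore contributes at most $Ca^{m-k'}/s$. There are at most $C$ links, and $k'=0$ is possible only if $\tau(i)=\tau(j)$. This gives the middle term of (A.3).

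Adding the contributions of Steps 2–5 completes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1 (The contribution of one walk).** By (2.1) and (G1), a self-avoiding walk of length $t\le T$ from $i$ to $j$ contributes $(1+o(1))nd^{-t}$ to $R^{(t)}_{ij}$. An arbitrary walk $\gamma$ contributes at most

$$
(1+o(1))\,nd^{-t}\,2^{\nu(\gamma)}p^{-\mathrm{ret}(\gamma)} .
$$

To see this, apply the last part of (G1) to the vertex set of the walk. For each repeated visit to a vertex $v$, bound $d/(d_v-1+1/p)$ by $2$.

**Step 2 (Upper bound).** Successively erasing the returns from a walk $\gamma$ of length $t$ leaves an NB walk $\gamma'$ with the same ends. It has length $t-2k$ for some $k\ge0$, and $\nu(\gamma)\le\nu(\gamma')+2k$. If $k\ge1$, then $\mathrm{ret}(\gamma)\ge1$.

At most $\binom tk(2d)^k$ walks reduce to a given $\gamma'$. Indeed, lift $\gamma$ to the universal covering tree and choose the times of its $k$ steps toward the starting point. The $k$ outward steps that these undo have at most $2d$ choices each. All other steps are then determined. Consequently

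$$
R^{(t)}_{ij}\le(1+o(1))\frac n{d^t}\Big[N_t(i,j)+\frac1p\sum_{1\le k\le t/2}\binom tk(8d)^kN_{t-2k}(i,j)\Big].
$$

Insert (A.3). Its first terms contribute at most $(1+o(1))(1+8/d)^t=1+o(1)$ to $R^{(t)}_{ij}$. Its other terms for $N_t$ appear directly in (3.1), since $nd^{-t}a^t/s=K\lambda^t$.

For $k\ge1$, only lengths $m=t-2k>r$ occur. For these lengths $a^m/s\le a^{m-r}\le d^{(m-r)/2}$. The last two terms of (A.3), multiplied by $d^k$, are therefore at most $n^{o(1)}d^{(t-r)/2}$. Finally, $\sum_k\binom tk8^k\le9^T=n^{o(1)}$. This proves (i).

**Step 3 (Lower bound).** We use the neighborhood growth argument familiar from the diameter of random graphs [21]. Write $t=t_1+t_2+1$ with $|t_1-t_2|\le1$. Then $a^{t_1},a^{t_2}\le s^{1-\varepsilon/2}$. Inside the common community we grow vertex-disjoint trees from $i$ and $j$, of depths $t_1$ and $t_2$.

First reveal the inner edges at $i$ and $j$. If both have at least $ca$ inner neighbors, as in (G1), choose disjoint first layers of size $\lceil ca/3\rceil$ that avoid $i$ and $j$.

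Suppose that layer $\ell-1$ of one tree has $u\le a^{\ell-1}$ vertices, where $\ell\ge2$. Reveal its edges to the members of the community that lie in neither tree. None of these pairs has been examined before. The number of vertices reached is binomial with mean $au(1-O(n^{-c}))$. Keep exactly $\lceil(1-\ell^{-2})au\rceil$ of them as layer $\ell$.

Since $\prod_{\ell\ge2}(1-\ell^{-2})=1/2$, we have $u\ge ca^{\ell-1}$ throughout. By a Chernoff bound, each stage fails with probability at most $\exp(-ca^\ell/\ell^4)\le\exp(-ca^2)$.

The pairs between the two final layers remain unexamined. The number of edges among them is binomial with mean at least $ca^t/s\ge cs^\varepsilon$. It is at least half its mean, except with probability $\exp(-cs^\varepsilon)$. Each such edge gives a different self-avoiding walk of length $t$ from $i$ to $j$.

As $a\ge\log n$, a union bound covers all $i,j,t$. Step 1 now gives $R^{(t)}_{ij}\ge cnd^{-t}a^t/s=cK\lambda^t$. ∎

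## Appendix B: Proofs of the recovery results

### B.1 Proof of Theorem 2

In case 1, choose $\rho$ with $(1-2\alpha)\theta<\rho<\beta$, and an integer $r$ with $d^r=n^{\rho+o(1)}$. In both cases $r\to\infty$ and $a^r=n^{\alpha\rho+o(1)}\le s$. Hence Theorem 1(i) applies.

The weights decrease in $t$, and $w_{t_L}\ge1/T$. Thus $\sum_tw_tK\lambda^t\le2\xi$, and $\xi=n^{1+o(1)}d^{-t_L}a^{t_L}/s$. For $t\ge t_L$ and $p\ge s$, the last term of (3.1) is at most

$$
\xi\,n^{o(1)}\Big(\frac s{a^{t_L}}+\frac{d^{(t_L-r)/2}}{a^{t_L}}\Big)=\xi\,n^{o(1)}\Big(n^{\beta-\alpha\theta}+n^{((1-2\alpha)\theta-\rho)/2}\Big)\le\xi n^{-c}=o(\kappa).
$$

Let $\mathrm{dist}(i,j)>r$. If $\tau(i)\ne\tau(j)$, then $R_{ij}\le1+o(1)+C\xi/a+o(\kappa)\le\kappa$, so $M_{ij}=0$. If $\tau(i)=\tau(j)$, the two parts of Theorem 1 give $c\xi\le R_{ij}\le C\xi$, so $M_{ij}=h+O(1)$.

It remains to consider pairs with $\mathrm{dist}(i,j)\le r$. In case 1, each row has at most $2(2d)^r=n^{\rho+o(1)}\le sn^{-c}$ of them. In case 2, only such pairs within a community contribute to $\tilde{\mathbf M}-h\mathbf Z\mathbf Z^\top$. By (G4), each row has at most $(Ca)^r\le sn^{-c}$ of these.

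Each of these entries is $O(\log n)$, because $R_{ij}\le1/\pi_j\le2n$ and $h\le\log a$. Summing absolute values and squares along a row gives the two bounds. ∎

### B.2 Proof of Theorem 3

**Step 1 (Row-wise perturbation).** Let $\mathbf\Pi=\mathbf U\mathbf U^\top$ and write $\tilde{\mathbf M}/(hs)=\mathbf\Pi+\mathbf E$. By Theorem 2 and symmetry,

$$
\|\mathbf E\|\le\|\mathbf E\|_\infty\le C/h,\qquad \|\mathbf E\|_{2\to\infty}\le C/(h\sqrt s).
$$

Thus $K$ eigenvalues of $\mathbf\Pi+\mathbf E$ are $1+o(1)$, and the others are $o(1)$.

On the circle $|\zeta-1|=1/2$, put $\mathbf G_0=(\zeta-\mathbf\Pi)^{-1}$ and $\mathbf G=(\zeta-\mathbf\Pi-\mathbf E)^{-1}$. We have $\mathbf G_0=\mathbf\Pi/(\zeta-1)+(\mathbf I-\mathbf\Pi)/\zeta$ and $\|\mathbf\Pi\|_\infty=1$. Hence $\mathbf G_0$ is bounded by an absolute constant in both $\|\cdot\|$ and $\|\cdot\|_\infty$. A Neumann series gives the same for $\mathbf G$. With $\hat{\mathbf\Pi}=\hat{\mathcal F}\hat{\mathcal F}^\top$,

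$$
\hat{\mathbf\Pi}-\mathbf\Pi=\frac1{2\pi\mathrm i}\oint\mathbf G\mathbf E\mathbf G_0\,d\zeta,\qquad \|\mathbf G\mathbf E\mathbf G_0\|_{2\to\infty}\le\|\mathbf G\|_\infty\|\mathbf E\|_{2\to\infty}\|\mathbf G_0\| .
$$

Therefore $\|\hat{\mathbf\Pi}-\mathbf\Pi\|\le C/h$ and $\|\hat{\mathbf\Pi}-\mathbf\Pi\|_{2\to\infty}\le C/(h\sqrt s)$. In particular, $\|\hat{\mathcal F}\|_{2\to\infty}=\|\hat{\mathbf\Pi}\|_{2\to\infty}\le2/\sqrt s$.

The orthogonal polar factor $\mathbf O$ of $\hat{\mathcal F}^\top\mathbf U$ satisfies $\|\mathbf O-\hat{\mathcal F}^\top\mathbf U\|\le C/h$. The claimed bound follows from

$$
\hat{\mathcal F}\mathbf O-\mathbf U=\hat{\mathcal F}(\mathbf O-\hat{\mathcal F}^\top\mathbf U)+(\hat{\mathbf\Pi}-\mathbf\Pi)\mathbf U .
$$

**Step 2 ($K$-means).** Rotate the rows by $\mathbf O$ and multiply them by $\sqrt s$. Every row of community $k$ then lies within $\delta=o(1)$ of the basis vector $\mathbf e_k$. Farthest-point seeding picks one row from each community, and assignment to the nearest seed gives the planted partition.

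Now take optimal $K$-means centers. Let $n_k$ of them lie within $1/2$ of $\mathbf e_k$. These balls are disjoint, so $\sum_kn_k\le K$. In the planted solution each community costs at most $s\delta^2$. Call community $k$ *bad* if no center lies within $1/4$ of $\mathbf e_k$. There are three cases.

- A bad community costs at least $s/20$ more than in the planted solution.
- A community that is not bad and has $n_k=1$ is assigned entirely to one center. It costs at least as much as in the planted solution.
- Any other community has $n_k\ge2$ and saves at most $s\delta^2$.

Communities with $n_k\ge2$ are no more numerous than those with $n_k=0$, and the latter are bad. Optimality therefore excludes bad communities. Hence every community falls in the second case, and the partition is the planted one. ∎

### B.3 Proof of Corollary 1

Take $t_U=t_L$ and $\kappa=\xi/\sqrt a$. Then $\xi=n^{1-\beta-(1-\alpha)\theta+o(1)}$. Choose $\theta$ slightly larger than $\beta/\alpha$, and put $t_L=\lfloor\theta\log n/\log d\rfloor$. Since $\alpha>\beta$, the exponent of $\xi$ is positive, and Assumption 2 holds.

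For such $\theta$ we have $(1-2\alpha)\theta<\beta/\alpha$, so a suitable $\rho$ exists. This proves part 2. If $\alpha>1/3$, we can also ensure $(1-2\alpha)\theta<\beta$. This proves the first claim of part 1.

If $\beta\ge1/3$, instead let $t_L$ be the largest integer with $K\lambda^{t_L}\ge a$. Then $a\le\xi<d$, so $2\le\kappa\le d$ and $\theta=(1-\beta)/(1-\alpha)$. The inequalities $1-\beta\le2\beta$ and $1/3\le\beta<\alpha<1/2$ give $\beta<\alpha\theta<2\beta$ and $(1-2\alpha)\theta<\beta$. ∎

## Appendix C: Proofs of the comparison results

Since $b/n\le a/s$, we can write $\mathbf A=\mathbf A_0+\mathbf H$. Here $\mathbf A_0$ is the adjacency matrix of an Erdős–Rényi graph $G(n,b/n)$, and $\mathbf H$ contains only inner edges. By (G1), $\|\mathbf H\|\le Ca$.

We have $\log n\ll b\ll n$ and $b/d\to1$, and we use two standard facts. First, the empirical spectral distribution of $\mathbf A_0/\sqrt b$ converges in probability to the semicircle law on $[-2,2]$ [22]. Second, $\|\mathbf A_0-\mathbb E\mathbf A_0\|\le C\sqrt b$ whp [23, Theorem 5.2].

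### C.1 Proof of Theorem 4

Let $\mathbf B$ be $\mathbf A/\sqrt d$ or $\sqrt d\,\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, and define $\mathbf B_0$ from $\mathbf A_0$ in the same way. Corresponding degrees of the two graphs have ratio $1+O(a/d)$, and a normalized adjacency matrix has norm one. In both cases, therefore,

$$
\|\mathbf B-\mathbf B_0\|=O(a/\sqrt d)=o(1)\quad\text{whp}.
$$

The spectrum of $\mathbf B_0$ follows the semicircle law. In the normalized case this holds because $\mathbf B_0$ is congruent to $\mathbf A_0/\sqrt d$ through a diagonal matrix $\mathbf I+o(1)$. Such a congruence changes each eigenvalue by a factor $1+o(1)$.

Fix a small $\eta>0$. Let $\mathbf V$ be the spectral projector of $\mathbf B_0$ for $\{|x|>2-2\eta\}$. Whp its rank is at most $\eta n$. Set $\mathbf V=0$ if this fails or if $\mathbf B_0$ is undefined.

The law of $\mathbf V$ is invariant under permutations of the vertices. Thus $\mathbb E\mathbf V$ has eigenvalue at most $1$ on $\mathbf 1$, and a single eigenvalue, at most $\eta n/(n-1)$, on $\mathbf 1^\perp$. It follows that

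$$
\mathbb E\|\mathbf V\mathbf U\|_{\mathrm F}^2\le1+2\eta K .
$$

Write $\mathbf B\hat{\mathbf U}=\hat{\mathbf U}\hat{\mathbf\Lambda}$. Since $k=o(n)$, Weyl's inequality shows that whp all diagonal entries of $\hat{\mathbf\Lambda}$ have magnitude at least $2-\eta$. The identity

$$
(\mathbf I-\mathbf V)\hat{\mathbf U}\hat{\mathbf\Lambda}=\mathbf B_0(\mathbf I-\mathbf V)\hat{\mathbf U}+(\mathbf I-\mathbf V)(\mathbf B-\mathbf B_0)\hat{\mathbf U}
$$

then gives $\|(\mathbf I-\mathbf V)\hat{\mathbf U}\|\le\|\mathbf B-\mathbf B_0\|/\eta=o(1)$. Hence $\|\mathbf U^\top\hat{\mathbf U}\|_{\mathrm F}\le\|\mathbf V\mathbf U\|_{\mathrm F}+o(\sqrt K)$ whp. Apply Markov's inequality and let $\eta\to0$. ∎

### C.2 Proof of Theorem 5

Whp $\mathbf A$ is within $C\sqrt d$ of a rank-one matrix in spectral norm. Hence $\mathbf S=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ has second singular value at most $C/\sqrt d$. Its leading eigenvector is $\sqrt\pi$, with eigenvalue one.

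Let $\mathbf R_1^{(t)}=\mathrm{diag}(\pi)^{-1/2}\mathbf S^t\,\mathrm{diag}(\pi)^{-1/2}$, which is the matrix $\mathbf R^{(t)}$ for $p=1$. Then

$$
\|\mathbf R_1^{(t)}-\mathbf 1\mathbf 1^\top\|\le n^{1+o(1)}d^{-t/2},\qquad 1\le t\le T. \tag{C.1}
$$

We work on this event and on those of Lemma A1 and Theorem 1. All weights satisfy $w_t\ge T^{-2}$, and all entries of $\mathbf M$ are at most $\log n$.

Suppose that $\mathbf M$ has more than $n^{1+\varepsilon}$ nonzero entries. Put

$$
m=\max_{t_L\le t\le t_U}\Big(d^t\wedge\frac{n^2}{\kappa^2d^t}\Big),\qquad \eta=\frac\beta2\wedge\frac{(1/2-\alpha)\varepsilon}{10},
$$

and let $t_*$ attain the maximum. Note that $m\le n/\kappa$.

**Step 1 (The support of $\mathbf M$).** We show that $\mathbf M$ has at most $n^{1+o(1)}m$ nonzero entries.

Suppose $p=1$. A nonzero entry requires $R^{(t)}_{ij}>\kappa$ for some $t$ in the window. For a given $t$ there are at most $n(2d)^t$ such entries. By (C.1), $\|\mathbf R^{(t)}-\mathbf 1\mathbf 1^\top\|_{\mathrm F}^2\le n^{3+o(1)}d^{-t}$. Since $\kappa\ge2$, there are also at most $n^{3+o(1)}/(\kappa^2d^t)$ such entries. Summing the smaller of the two bounds over $t$ gives the claim.

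Suppose $t_L=1$. Since $\sum_j\pi_jR_{ij}=1$, each row of $\mathbf M$ has at most $2(2d)^{t_U}\wedge(2n/\kappa)$ nonzero entries. In particular $n/\kappa\ge d$. The largest $t\le t_U$ with $d^t\le n/\kappa$ shows that $m\ge d^{t_U}\wedge n/(\kappa d)$, and the claim follows again.

In both cases we conclude that $m\ge n^{\varepsilon/2}$ and $\|\mathbf M\|_{\mathrm F}^2\le n^{1+o(1)}m$.

**Step 2 (Bounding $\sigma_{2K}(\mathbf M)$ from below).** Let $r$ be the largest integer with $d^r\le mn^{-\eta}$ and $r\equiv t_*\pmod 2$. Then $1\le r\le t_*$. Let $i\ne j$ be joined by a walk of length $r$. We claim that $R_{ij}\ge\kappa n^{\eta/3}$.

If $p=1$, precede that walk by any walk of length $(t_*-r)/2$ from $i$, followed by its reversal. This produces at least $(d/2)^{(t_*-r)/2}$ walks of length $t_*$. Hence

$$
R_{ij}\ge n^{1-o(1)}d^{-(t_*+r)/2}\ge n^{-o(1)}\kappa\,(m/d^r)^{1/2}\ge\kappa n^{\eta/3}.
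$$

If $t_L=1$, a shortest path from $i$ to $j$ already gives $R_{ij}\ge n^{1-o(1)}d^{-r}\ge\kappa n^{\eta/3}$.

Define $Q_{ij}=\pi_i\pi_j\big((\mathbf R^{(r)}_1)_{ij}-1\big)$. A simple random walk is at its starting point at time $r$ with probability at most $2/d$. Also $\sum_{ij}\pi_i\pi_jM_{ij}\le\sum_{ij}\pi_i\pi_jR_{ij}=1$. Therefore

$$
\sum_{ij}M_{ij}Q_{ij}\ge\Big(1-\frac2d\Big)\frac\eta3\log n-1\ge1 .
$$

By (C.1), $\|\mathbf Q\|\le n^{-1+o(1)}d^{-r/2}$. Duality of the nuclear and spectral norms gives

$$
\sum_k\sigma_k(\mathbf M)\ge1/\|\mathbf Q\|\ge n^{1-\eta/2-o(1)}\sqrt m .
$$

The first $2K$ singular values sum to at most $\sqrt{2K}\,\|\mathbf M\|_{\mathrm F}\le n^{1-\beta/2+o(1)}\sqrt m$. This is negligible, because $\eta<\beta$. The remaining ones sum to at most $n\sigma_{2K}(\mathbf M)$. Thus $\sigma_{2K}(\mathbf M)\ge n^{-\eta}\sqrt m$.

**Step 3 (Bounding $\|\mathbf M\circ\mathbf Z\mathbf Z^\top\|$).** Let $r'$ be the smallest integer with $d^{r'}\ge mn^\eta$. We claim that each row of $\mathbf M\circ\mathbf Z\mathbf Z^\top$ has at most $n^{o(1)}a^{r'}$ nonzero entries. This is trivial if $a^{r'}>s$, so assume $a^{r'}\le s$.

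Let $\mathrm{dist}(i,j)>r'$. Lags $t\le r'$ contribute nothing to $R_{ij}$. A lag $t>r'$ in the window has $d^t>m$, so $n^2/(\kappa^2d^t)\le m$ by the definition of $m$. Moreover,

$$
K\lambda^t\le nd^{-t}a^{t-r'}\le nd^{-(t+r')/2}.
$$

Theorem 1(i) therefore gives

$$
R^{(t)}_{ij}\le1+o(1)+n^{1+o(1)}d^{-(t+r')/2}\le1+o(1)+\kappa n^{-\eta/2+o(1)}\le\kappa .
$$

So $M_{ij}=0$, and (G4) proves the claim. Bounding the spectral norm by the largest row sum, we obtain

$$
\|\mathbf M\circ\mathbf Z\mathbf Z^\top\|\le n^{o(1)}a^{r'}\le n^\eta m^\alpha .
$$

Together with Step 2, this shows that $\sigma_{2K}(\mathbf M)$ exceeds $\|\mathbf M\circ\mathbf Z\mathbf Z^\top\|$ by a factor of at least $m^{1/2-\alpha}n^{-2\eta}\ge n^{(1/2-\alpha)\varepsilon/4}$. ∎
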